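\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{Data and memory needed for on-line estimation of a noise bound: a trade-off that is tight up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note determines, up to logarithmic factors, how much memory is needed to estimate on-line the noise bound of an unknown scalar Lipschitz map. The question comes from the direct controller design of Tanaskovic, Fagiano, Novara and Morari \cite{TFNM}. There the bound is estimated by comparing each measurement with the previous $\overline N$ ones, and is then inflated by a margin $c$. Their stability theorem needs the margin to cover the estimation error, and they leave open how it is related to the number $N$ of measurements.

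Let the regressors have a density bounded above and below on a $d$-dimensional cube. Let the noise fall within $s$ of either end of its range with a probability between $\kappa s^\alpha$ and $s^\beta/\kappa$, where $\alpha\ge1$, $0\le\beta\le\alpha$ and the small constant $\kappa$ are known. In the worst case over such data, accuracy $c$ requires $N$ to be at least of order $c^{-(d/2+\alpha)}$. We prove that above this threshold the smallest number of bits with which a one-pass algorithm can achieve it is $1+M$, up to powers of $\ln(1/c)$, where
\begin{equation}\label{Eq:M}
M\doteq\frac{\min\{N^{d/(d+\beta)},\,c^{-d}\}}{N^2c^{d+2\alpha}}.
\end{equation}
It follows that the sliding window of \cite{TFNM} is optimal, up to logarithms, when $\beta=0$ and $N\le c^{-d}$. It is far from optimal for noise with a density bounded above and below ($\alpha=\beta=1$). In that case the best off-line accuracy requires a window of order $N$, while a memory of order $N^{d/(d+1)}$, up to logarithms, is necessary and sufficient.

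\section{Problem formulation}

We use the generic model behind the tuning algorithms of \cite[Section 4.1]{TFNM}, with a scalar output:
\begin{equation}\label{Eq:model}
z_t=f(\xi_t)+o_t,\qquad \xi_t\in\Xi\doteq[0,1]^d,\qquad t=1,\ldots,N.
\end{equation}
The measurement at time $t$ is $X_t\doteq(\xi_t,z_t)$. All distances are taken in the $\infty$-norm.

\begin{assumption}\label{A:bound}
The unknown function $f:\Xi\to[-1,1]$ has Lipschitz constant at most $1$, and $|o_t|\le\varepsilon$ for an unknown $\varepsilon\in[1,2]$.
\end{assumption}

Assumption 5 of \cite{TFNM} asks that regressors and noise explore their domains, without saying how fast. We use the following quantitative form, which allows dependent data. Its parameters are fixed numbers
\[
\alpha\ge1,\qquad 0\le\beta\le\alpha,\qquad 0<\kappa\le 3^{-d}16^{-\alpha}/8.
\]

\begin{assumption}\label{A:excit}
Given the past measurements, $\xi_t$ has a density with values in $[\kappa,1/\kappa]$ on $\Xi$. Given the past measurements and $\xi_t$,
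\[
\kappa s^\alpha\le\Pp(\sigma o_t\ge\varepsilon-s)\le s^\beta/\kappa,\qquad \sigma=\pm1,\quad 0<s\le1 .
\]
\end{assumption}

For $\beta=0$ the upper inequality imposes nothing. A noise density bounded above and below on $[-\varepsilon,\varepsilon]$ gives $\alpha=\beta=1$. Conditions such as the lower inequality are customary in set membership identification (see e.g.\ \cite{Li}).

\begin{definition}[$B$-bit estimator]
For an integer $B\ge1$, a $B$-bit estimator has a fixed initial state $S_0$, states $S_t=\Phi_t(S_{t-1},X_t)\in\{0,1\}^B$, and an output $\hat\varepsilon=\Psi(S_N)$. The maps $\Phi_t$ and $\Psi$ are arbitrary measurable maps. They may depend on a random seed that is independent of the data and is not counted as memory.
\end{definition}

\begin{definition}[Accuracy]
An estimator is $c$-accurate if $\Pp(|\hat\varepsilon-\varepsilon|\le c)\ge2/3$ whenever Assumptions \ref{A:bound} and \ref{A:excit} hold.
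\end{definition}

\begin{problem}\label{P:prob}
Given $N$ and $c$, find the smallest $B$ for which a $c$-accurate $B$-bit estimator exists.
\end{problem}

Off-line estimation of $\varepsilon$ from close pairs is analyzed, without a rate, in \cite{FN}, and a rate for linear systems is given in \cite{Li}. With unlimited memory, rates are also known for estimating $f$ from extreme observations \cite{HVK}, its Lipschitz constant \cite{HRC}, and the noise variance \cite{SGWH,AL}. The closest memory lower bounds concern uniformity testing \cite{DGKR,LL}, where the number of samples is traded against memory in inverse proportion. We are not aware of a published lower bound for Problem \ref{P:prob}.

Throughout, $C$ denotes a large enough constant that depends only on $d,\alpha,\beta,\kappa$ and may change from line to line. The accuracy $c$ is smaller than a constant of the same kind. If $s\le1$ is a power of two, the \emph{$s$-cells} are the $s^{-d}$ cubes of side $s$ of the regular partition of $\Xi$.

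\section{On-line estimation methods}

We first find the memory horizon required by the method of \cite{TFNM}, and then replace its window by a different storage rule. Both analyses use the following device.

\subsection{Marked measurements}

Consider finitely many disjoint conditions $E_i$ on $(\xi_t,o_t)$, each of which has probability at least $b$ given the past. When $E_i$ holds, we give time $t$ the \emph{mark} $i$ with probability $b/\Pp(E_i\mid\text{past})$, using independent randomization. Given the earlier measurements and marks, each mark then has probability exactly $b$. The marks are therefore i.i.d., even if the data are not. They are used only in proofs.

\subsection{Memory horizon of the sliding window}

Algorithm 2 of \cite{TFNM}, with radius $\rho$ and memory horizon $\overline N$, returns
\begin{equation}\label{Eq:window}
\hat\varepsilon=\tfrac12\max\{|z_t-z_k|:\ |t-k|\le\overline N,\ \|\xi_t-\xi_k\|\le\rho\}.
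\end{equation}

\begin{theorem}\label{T:window}
Let $N\ge2$ and $1\le\overline N\le N$. If $N\overline Nc^{d+2\alpha}\ge C$, then \eqref{Eq:window} with $\rho=c$ is $c$-accurate. If $N\overline Nc^{d+2\alpha}\le1/C$, then it is not $c$-accurate for any $\rho>0$.
\end{theorem}

\begin{proof}
We start with the usual second moment bound for collisions (see e.g.\ \cite{Meir}). Suppose that there are $2m$ marks $(i,\pm)$, each of probability $b$, and put $\mu=N\overline Nmb^2$. Let $Z$ count the pairs $k<t\le k+\overline N$ whose marks are $(i,+)$ and $(i,-)$, in this order, for some $i$. Then $\E Z\ge\mu/4$. At most $4N\overline N^2$ ordered pairs of such time pairs share exactly one time, and both are counted with probability at most $mb^3$. Hence $\mathrm{Var}\,Z\le\E Z+4N\overline N^2mb^3$, and
\begin{equation}\label{Eq:pairs}
\Pp(Z=0)\le\frac4\mu+\frac{64}{Nmb}\le\frac4\mu+\frac{64}{\sqrt\mu}.
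\end{equation}

For the first claim take a power of two $s\in(c/2,c]$. Let mark $(i,\pm)$ require that $\xi_t$ is in the $i$-th $s$-cell and $\pm o_t\ge\varepsilon-s/2$, with $b=\kappa^2s^d(s/2)^\alpha$. Then $\mu$ is of order $N\overline Nc^{d+2\alpha}$. If $Z>0$, then $\hat\varepsilon\ge\varepsilon-s$, and $\hat\varepsilon\le\varepsilon+c/2$ always holds. The claim follows from \eqref{Eq:pairs}.

For the second claim we may assume $\rho\le1$. Take i.i.d.\ data with uniform regressors and independent noise $\pm(1-V)$, where the sign is fair and $\Pp(V\le v)=v^\alpha$ on $[0,1]$. For $f=0$, the event $\hat\varepsilon\ge1-c$ needs a compared pair with both values of $V$ at most $2c$. Accuracy thus implies $N\overline N(2\rho)^d(2c)^{2\alpha}\ge2/3$. If $N\overline Nc^{d+2\alpha}$ is small enough, this makes both $\rho/c$ and $N\overline N\rho^{d+2\alpha}$ larger than any prescribed constant.

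Now let $f(\xi)$ be the first coordinate of $\xi$, and take a power of two $s\in(\rho/2,\rho]$. Let mark $(i,+)$ require $o_t\ge1-s/8$ and that $\xi_t$ is in the upper quarter, along the first coordinate, of the $i$-th $s$-cell. Define $(i,-)$ symmetrically. Then $\mu$ is of order $N\overline N\rho^{d+2\alpha}$. By \eqref{Eq:pairs}, $\hat\varepsilon\ge1+s/8>1+c$ with probability above $1/2$, which contradicts accuracy.
\end{proof}

In the first part of the proof, rounding the data to multiples of $s$ changes the error bound only by a constant factor. The window can therefore be run with $C\overline N\ln(1/c)$ bits.

\subsection{Storing one record per cell}

A stored measurement is useful when its noise is within about $c$ of the bound. This cannot be seen on arrival, because $f$ is unknown. However, in a small enough cell such a measurement is likely to have the largest output. Algorithm \ref{A:record} keeps only these local records and compares later measurements with them. The division into a storing and a comparing phase is that of the bipartite collision tester in \cite{DGKR}. The parameters are integers $n,m$ and powers of two $h\le r$, and we write $\bar z\doteq h\lfloor z/h\rfloor$.

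\begin{algorithm}[h]
\begin{itemize}
\item[1)] Select the first $m$ of the $r$-cells and set $\hat\varepsilon=0$.
\item[2)] For $t=1,\ldots,n$, keep in each selected cell one measurement with the largest $\bar z_t$ seen there so far. Store only its $h$-cell and its rounded output.
\item[3)] For $t=n+1,\ldots,2n$, if $\xi_t$ is in the $h$-cell of a record with rounded output $\bar z$, replace $\hat\varepsilon$ by $\max\{\hat\varepsilon,(\bar z-\bar z_t)/2-h\}$.
\end{itemize}
\caption{On-line estimation of the noise bound from local records}\label{A:record}
\end{algorithm}

\subsection{Algorithm tuning}

Let $h$ be the largest power of two not exceeding $c/4$, and set
\begin{equation}\label{Eq:tuning}
n=\min\Big\{\Big\lfloor\frac N2\Big\rfloor,\Big\lfloor\frac{h^{-(d+\alpha)}}{100}\Big\rfloor\Big\},\quad
r=\max\{h,r_0\},\quad
m=\Big\lceil\frac{12}{\kappa^4n^2r^dh^{d+2\alpha}}\Big\rceil,
\end{equation}
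where $r_0$ is the largest power of two with $n\kappa^{-2}3^\beta r_0^{d+\beta}\le1/100$.

\begin{theorem}\label{T:upper}
Let Assumptions \ref{A:bound} and \ref{A:excit} hold and let $N\ge Cc^{-(d/2+\alpha)}$. Algorithm \ref{A:record} with the parameters \eqref{Eq:tuning} uses at most $C(1+M)\ln(1/c)$ bits. Its output always satisfies $\hat\varepsilon\le\varepsilon$, and it satisfies $\hat\varepsilon\ge\varepsilon-c$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
For either value of $n$ we have $\kappa^4n^2h^{d+2\alpha}\ge12$. Hence $m\le r^{-d}$, and step 1) is possible. Also $3r\le1$ for small $c$. If $n=\lfloor N/2\rfloor$, then $r^{-d}\le C\min\{N^{d/(d+\beta)},c^{-d}\}$ and $m\le1+CM$. Otherwise $m\le C$. Each record and the estimate take $C\ln(1/c)$ bits, which gives the memory bound. Two rounded outputs from one $h$-cell differ by at most $2\varepsilon+2h$, so $\hat\varepsilon\le\varepsilon$.

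In step 2), let mark $i$ require that $\xi_t$ is in the $i$-th selected cell and $o_t\ge\varepsilon-h$, with $b=\kappa^2r^dh^\alpha$. The number of marked times is binomial with mean $\mu=nmb$. By \eqref{Eq:tuning},
\begin{equation}\label{Eq:mu}
\mu\, n\kappa^2h^{d+\alpha}\ge12,\qquad\mu\ge1200 .
\end{equation}
Call a record \emph{good} if its noise is at least $\varepsilon-3h$. A measurement whose rounded output equals or exceeds that of a marked measurement in the same $r$-cell has noise at least $\varepsilon-2h-r\ge\varepsilon-3r$.

If $r>h$, call a marked time \emph{spoiled} when another measurement of step 2) in its $r$-cell has noise at least $\varepsilon-3r$. At each time, such a measurement has conditional probability at most $b'=\kappa^{-2}r^d(3r)^\beta$. If $r=h$, call a marked time spoiled when another time has the same mark, and put $b'=b$. In both cases $nb'\le1/100$, and the unspoiled marked times lie in distinct cells whose records are good.

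The expected number of spoiled times is at most $mn^2bb'\le\mu/100$. By the inequalities of Chebyshev and Markov, there are at least $\mu/2$ marked times and at most $\mu/4$ spoiled ones, except with probability $4/\mu+0.04$. In that case there are at least $\mu/4$ good records.

Each measurement of step 3) then has conditional probability at least $\mu\kappa^2h^{d+\alpha}/4$ of falling in the $h$-cell of a good record with $o_t\le-\varepsilon+h$. One such measurement gives $\bar z-\bar z_t\ge2\varepsilon-6h$, so $\hat\varepsilon\ge\varepsilon-4h\ge\varepsilon-c$. By \eqref{Eq:mu}, the total failure probability is at most $4/1200+0.04+e^{-3}<0.1$.
\end{proof}

\section{Limits on all on-line estimators}

We now show that no other use of the memory does substantially better. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and measure divergence and mutual information in nats. We use the following standard facts \cite{Tsy,CT}. The Hellinger distance $H$ is a metric. Its square is at most $2$, is jointly convex, and does not increase under a Markov kernel. Moreover, $\TV^2\le H^2\le\KL$ and $2\TV^2\le\KL$. If $Y_1,Y_2,\ldots$ are independent and $S$ takes at most $2^B$ values, then
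\begin{equation}\label{Eq:budget}
\textstyle\sum_iI(Y_i;S)\le B .
\end{equation}
Finally, the inequality $dP\le2\,dP'+2(\sqrt{dP}-\sqrt{dP'})^2$ gives, for $\psi\ge0$,
\begin{equation}\label{Eq:transfer}
\E_P\psi\le2\E_{P'}\psi+2\|\psi\|_\infty H^2(P,P').
\end{equation}
The combination of \eqref{Eq:budget} with Hellinger distances goes back to \cite{BJKS}.

\subsection{Two data generating mechanisms}

As in the lower bounds for variance estimation (see e.g.\ \cite{SGWH}), a rapidly varying term $G$ will be part of the function in one mechanism and part of the noise in the other. We add a second term $F$, which varies on a larger scale and is common to both. Its purpose is to hide which measurements are worth storing.

Set $h=5c$ and $\ell=3(d+\alpha)\ln(1/h)$. Let $r$ be a power of two with
\begin{equation}\label{Eq:r}
2\cdot16^d\ell h\le r\le1/16,
\end{equation}
and put
\[
A=\frac r{2\cdot16^d},\qquad\tau=\frac A\ell,\qquad\theta=h^\alpha,\qquad q=\frac{(8r)^\beta}8,\qquad\lambda=\theta+q .
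\]
Then $h\le\tau\le r/2$ and $\theta\le r^\alpha\le q\le1/8$.

For an $r$-cell $Q$, let $Q^+$ and $\tilde Q$ be the sets of points of $\Xi$ within distance $6r$ and $7r$ of $Q$. Each $\tilde Q$ has volume at most $(15r)^d$. Coloring the cells by their grid indices modulo $16$ uses at most $16^d$ colors, and the sets $\tilde Q$ of one color are disjoint. Let $a=(a_Q)$ be i.i.d.\ with a density $\varrho(y)$ proportional to $e^{-|y|/\tau}$ on $[-A,A]$. Let $\Pi$ be an independent Poisson process on $\mathbb R^d$ of intensity $(6h)^{-d}$. Define
\begin{align*}
F(\xi)&=\sum_Qa_Q\min\{1,(7-\dist(\xi,Q)/r)_+\},\\
G(\xi)&=\tfrac12\max\{-h,\min\{h,\dist(\xi,\Pi)-2h\}\}.
\end{align*}
Both functions are $\frac12$-Lipschitz, with $|F|\le r/2$ and $|G|\le h/2$. The coefficient of $a_Q$ is $1$ on $Q^+$ and $0$ outside $\tilde Q$. The value $G(\xi)$ depends only on the points of $\Pi$ within $3h$ of $\xi$. Its law does not depend on $\xi$, and gives each of $\pm h/2$ probability at least $\pi_0\doteq3^{-d}/2$.

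Given a regressor and the values $F$ and $G$, the output is generated by drawing a type, a sign $\sigma=\pm1$, and an independent $V$ with $\Pp(V\le v)=v^\alpha$ on $[0,1]$:
\begin{equation}\label{Eq:table}
\begin{array}{l|l|l}
\text{type}&\text{probability of the type and }\sigma&\text{value of }\sigma z\\\hline
\text{fine}&\theta(1+\sigma G/h)/2&1+\sigma(F+G)-(h+\sigma G)V\\
\text{coarse}&q(1+\sigma F/r)/2&1+\sigma F-h-(r+\sigma F)V\\
\text{bulk}&(1-\lambda)/2&(1-h-r)(1-V)
\end{array}
\end{equation}
The three types have the fixed probabilities $\theta$, $q$ and $1-\lambda$. Only fine measurements depend on $G$. In both mechanisms the regressors are i.i.d.\ uniform and $a$ is drawn once.
\begin{itemize}
\item Under $\Pp_1$, the process $\Pi$ is also drawn once. Here $f=F+G$ and $\varepsilon=1$.
\item Under $\Pp_0$, a new $\Pi$ is drawn for each measurement. Here $f=F$ and $\varepsilon=1+h/2$.
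\end{itemize}

\begin{lemma}\label{L:admissible}
Assumptions \ref{A:bound} and \ref{A:excit} hold under $\Pp_1$ given $(a,\Pi)$, and under $\Pp_0$ given $a$. If $\alpha=\beta=1$, the noise is moreover i.i.d., independent of the regressors, and has a density between $\pi_0/2$ and $1/2$ on $[-\varepsilon,\varepsilon]$.
\end{lemma}

\begin{proof}
Fix the regressor and a sign $\sigma$, and let $D=\varepsilon-\sigma o$. Then $D=1+\sigma F+g^*-\sigma z$, where $g^*=\sigma G$ under $\Pp_1$ and $g^*=h/2$ under $\Pp_0$. A measurement of the opposite sign has $D\ge1/2$. For measurements of sign $\sigma$,
\begin{align*}
\text{fine:}\quad&D=(g^*-\sigma G)+(h+\sigma G)V\ge hV/2,\\
\text{coarse:}\quad&rV/2\le D\le3h/2+3rV/2,\\
\text{bulk:}\quad&V/2\le D\le3r+V .
\end{align*}
In particular $D\ge0$, so $|o|\le\varepsilon$. For $s<1/2$,
\[
\Pp(D\le s)\le\theta(2s/h)^\alpha+q\min\{1,2s/r\}^\alpha+(2s)^\alpha\le3\cdot16^\alpha s^\beta,
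\]
and the final bound is trivial for $s\ge1/2$.

For the lower bound we use fine measurements with $g^*=\sigma G$ and $V\le s/(3h)$ if $s\le3h$, coarse ones with $V\le s/(6r)$ if $3h<s\le6r$, and bulk ones with $V\le s/2$ if $s>6r$. These events imply $D\le s$. Their probabilities are at least $\pi_0(s/3)^\alpha/4$, $(s/6)^\alpha/4$ and $3(s/2)^\alpha/8$, each of which is at least $\kappa s^\alpha$.

If $\alpha=\beta=1$, each piece of \eqref{Eq:table} has density $1/2$, so $z$ is uniform on $[F+G-1,F+G+1]$. The noise is uniform under $\Pp_1$, and is the sum of a uniform variable and an independent copy of $G(0)$ under $\Pp_0$.
\end{proof}

\subsection{Information gained from a new measurement}

From now on we fix a deterministic estimator. Unless indicated otherwise, probabilities refer to $\Pp_1$. Define
\begin{align*}
\Delta&\doteq\E_a\,\KL\big(\Pp_1(S_N\in\cdot\mid a)\,\|\,\Pp_0(S_N\in\cdot\mid a)\big),\\
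K_T(\xi)&\doteq\E_a\,H^2\big(P_{G(\xi),S_T\mid a},\,P_{G(\xi)}\otimes P_{S_T\mid a}\big).
\end{align*}
The quantity $K_T(\xi)$ measures what the state at time $T$ retains about $G(\xi)$. The next lemma follows the step by step accounting of \cite{DGKR}.

\begin{lemma}\label{L:chain}
For any estimator, with or without a memory limit,
\[
\Delta\le\pi_0^{-2}\,\theta\sum_{T=0}^{N-1}\int_\Xi K_T(\xi)\,d\xi .
\]
\end{lemma}

\begin{proof}
Condition on $a$. The law of $X_{T+1}$ is the same under both mechanisms, and under $\Pp_0$ it is independent of $S_T$. By the chain rule and data processing, the divergence between the two laws of the state grows by at most $I(S_T;X_{T+1})$ at step $T+1$. The regressor and the type are independent of $(S_T,\Pi)$, and only fine outputs depend on $\Pi$. Hence
\[
I(S_T;X_{T+1})\le\theta\int_\Xi I(S_T;z_{T+1}\mid\xi_{T+1}=\xi,\text{ fine})\,d\xi .
\]
Given $G(\xi)=g$ and the fine type, the part of sign $\sigma$ has, in the variable $y=\sigma z-1-\sigma F$, the density
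\[
\frac\alpha{2h}\Big(1-\frac{y+h}{\sigma g+h}\Big)^{\alpha-1},\qquad-h\le y\le\sigma g .
\]
Since $\alpha\ge1$, this is largest for $\sigma g=h/2$. The ratio $R_g(z)$ of this density to its average over $g$ therefore lies in $[0,1/\pi_0]$. We bound the divergence by the $\chi^2$-divergence. With $z$ drawn independently from the averaged density, the integrand is at most
\[
\E_{S_T}\E_z\big(\E[R_{G(\xi)}(z)\mid S_T,z]-1\big)^2\le\pi_0^{-2}\,\E_{S_T}\TV^2\big(P_{G(\xi)\mid S_T},P_{G(\xi)}\big).
\]
Using $\TV^2\le H^2$ and averaging over $a$ bounds this by $\pi_0^{-2}K_T(\xi)$.
\end{proof}

A direct use of \eqref{Eq:budget} at this point would allow every stored bit to describe a fine measurement. The rest of the proof shows that, in effect, only a fraction of about $\theta/q$ of them can.

\subsection{Influence of a single measurement}

Given $(a,\Pi)$, let $\eta^{\rm f}$ and $\eta^{\rm c}$ be the fine and coarse parts of the law of one measurement. Their masses are $\theta$ and $q$. An integral over $Q^+$ means that the regressor is restricted to $Q^+$. We first show that a fine measurement looks like a coarse one as long as $a_Q$ is unknown. Put
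\[
\Lambda\doteq e^3(2r/\tau)^\alpha\,\theta/q,\qquad\text{so that}\qquad\theta/q\le\Lambda\le C\ell^\alpha\theta/q .
\]

\begin{lemma}\label{L:hide}
Fix $\Pi$ and all coefficients except $a_Q$. If $j$ is a function of the measurement, with values in $[0,2]$, that does not depend on $a_Q$, then
\[
\E_{a_Q}\int_{Q^+}j\,d\eta^{\rm f}\le\Lambda\,\E_{a_Q}\int_{Q^+}j\,d\eta^{\rm c}+C\theta r^de^{-\ell}.
\]
\end{lemma}

\begin{proof}
The event $|a_Q|>A-3\tau$ has probability at most $Ce^{-\ell}$, and its contribution to the left side is covered by the last term. For the remaining part fix $\xi\in Q^+$ and write $F(\xi)=F_0+a_Q$. We treat $\sigma=1$, the other sign being symmetric, and compare densities in the variable $y=z-1-F_0$.

For a fine measurement, $y-a_Q$ is independent of $a_Q$ and has modulus at most $h\le\tau$. The remaining fine density is therefore supported on $|y|\le A-2\tau$, where it is at most $e\theta\varrho(y)$.

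For a coarse measurement, the density given $a_Q$ is
\[
\frac{q\alpha}{2r}\Big(\frac{a_Q-h-y}{r+F}\Big)^{\alpha-1},\qquad0\le a_Q-h-y\le r+F .
\]
Let $|y|\le A-2\tau$ and integrate only over $a_Q\in[y+h,y+h+\tau]\subseteq[-A,A]$. There $\varrho(a_Q)\ge e^{-2}\varrho(y)$ and $\tau\le r+F\le2r$. The averaged coarse density is thus at least $e^{-2}q(\tau/2r)^\alpha\varrho(y)$. The ratio of the two bounds is $\Lambda$.
\end{proof}

Lemma \ref{L:hide} cannot yet be applied, since the state and the other coefficients may together determine $a_Q$. To deal with this, we generate the data in a way that shows which coefficients matter during a given time interval.

Let $\nu$ be the law of a bulk measurement, including its uniform regressor. It does not depend on $(a,\Pi)$. Let $e_\xi$ be the law of a non-bulk measurement with regressor $\xi$. Draw i.i.d.\ \emph{proposals} $w_t$, equal to a symbol $*$ with probability $1-2\lambda$ and otherwise uniform on $\Xi$. Then draw
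\begin{equation}\label{Eq:proposal}
X_t\sim\nu\ \text{ if }w_t=*,\qquad X_t\sim\tfrac12\nu+\tfrac12e_{w_t}\ \text{ otherwise.}
\end{equation}
This reproduces $\Pp_1$. Let $w^Q$ be the sequence $w$ with all proposals in $\tilde Q$ replaced by $*$. Put
\[
p\doteq2\lambda(15r)^d\le\tfrac12,\qquad L\doteq\lfloor1/(2p)\rfloor .
\]
Then $\Pp(w_t\in\tilde Q)\le p$ and $1/4\le Lp\le1/2$.

Consider a time interval $\cT=(t_0,t_1]$, a time $t\in\cT$ and a state $s$. Start the estimator from $S_{t_0}=s$, feed it $X_t=x$, and draw the other measurements of $\cT$ independently by \eqref{Eq:proposal}, given $(a,\Pi,w)$. Let $\mu_x$ be the resulting law of $S_{t_1}$. The \emph{influence} of $x$ is
\[
j_t^\cT(x;s,w)\doteq H^2\Big(\mu_x,\int\mu_{x'}\,\nu(dx')\Big).
\]
It involves only the proposals $w_u$ with $u\in\cT\setminus\{t\}$. It depends on $(a,\Pi)$ only through the values of $F$ and $G$ at these proposals. Finally define
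\begin{align*}
J_{Q,t}^\cT&\doteq\mathbf 1\{w_t\in\tilde Q,\ X_t\text{ is not bulk}\}\;j_t^\cT(X_t;S_{t_0},w^Q),\\
\chi_{Q,t}&\doteq\mathbf 1\{w_t\in Q^+,\ X_t\text{ is fine}\}.
\end{align*}

\begin{lemma}\label{L:single}
Let $Ne^{-\ell}\le1$. For a $B$-bit estimator and an interval $\cT\subseteq\{1,\ldots,N\}$ of at most $L$ times,
\[
\sum_Q\sum_{t\in\cT}\E\big[(\chi_{Q,t}+2\theta/q)\,J_{Q,t}^\cT\big]\le C\Lambda B .
\]
\end{lemma}

\begin{proof}
\emph{Total influence.} Condition on $a$, $\Pi$, $S_{t_0}=s$ and the proposals in $\cT$. The measurements in $\cT$ are then independent. Let $\bar\mu$ be the law of $S_{t_1}$. If $w_t\ne*$, the triangle inequality through $\bar\mu$ and convexity give
\[
\int j_t^\cT\,de_{w_t}\le2\int\KL(\mu_x\|\bar\mu)\,(e_{w_t}+\nu)(dx)=4I(X_t;S_{t_1}).
\]
Now $j_t^\cT$ does not depend on $w_t$, and the average of $\frac12\mathbf 1\{w_t\ne*\}e_{w_t}$ over $w_t$ is $\eta^{\rm f}+\eta^{\rm c}$. Hence \eqref{Eq:budget} yields
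\begin{equation}\label{Eq:total}
\sum_{t\in\cT}\E\int j_t^\cT(x;S_{t_0},w)\,(\eta^{\rm f}+\eta^{\rm c})(dx)\le2B .
\end{equation}

\emph{Passing from $w^Q$ to $w$.} Fix $t$, and let $U_Q$ be the event that no $w_u$ with $u\in\cT\setminus\{t\}$ lies in $\tilde Q$. On these times, the law of $w^Q$ has a density with respect to the law of $w$ that is at most
\[
\Big(1+\frac p{1-2\lambda}\Big)^L\mathbf 1_{U_Q}\le e\,\mathbf 1_{U_Q}.
\]
These proposals are independent of $a$, $\Pi$, $S_{t_0}$ and everything drawn at time $t$. Each point lies in at most $16^d$ sets $\tilde Q$, so \eqref{Eq:total} gives $\sum_{Q,t}\E J_{Q,t}^\cT\le CB$. This settles the term $2\theta/q$. For the other term it gives
\begin{equation}\label{Eq:chiJ}
\E[\chi_{Q,t}J_{Q,t}^\cT]\le e\,\E[\mathbf 1_{U_Q}\psi_Q^{\rm f}],\qquad\psi_Q^{\rm f}\doteq\int_{Q^+}j_t^\cT(x;S_{t_0},w)\,\eta^{\rm f}(dx).
\end{equation}
Define $\psi_Q^{\rm c}$ in the same way from $\eta^{\rm c}$. Then $\psi_Q^{\rm c}\le p$ and $\psi_Q^{\rm f}\le p\theta/q\le p\Lambda$.

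\emph{Decoupling the state from $a_Q$.} Fix the proposals in $\cT\setminus\{t\}$ and a color. Let $\mathcal U$ be the set of cells of that color for which $U_Q$ holds. Condition also on $\Pi$ and on the coefficients of all cells outside $\mathcal U$. Now $j_t^\cT$ is a fixed function of $(x,s)$. For $Q\in\mathcal U$, both $\psi_Q^{\rm f}$ and $\psi_Q^{\rm c}$ are functions of $(a_Q,S_{t_0})$ alone. The coefficients in $\mathcal U$ remain independent with density $\varrho$. By \eqref{Eq:budget}, the numbers $I_Q=I(a_Q;S_{t_0})$, computed under this conditioning, satisfy $\sum_{Q\in\mathcal U}I_Q\le B$.

Let $\E'$ refer to the product of the marginal laws of $a_Q$ and $S_{t_0}$. Its squared Hellinger distance from the joint law is at most $I_Q$. We apply \eqref{Eq:transfer}, then Lemma \ref{L:hide} for each value of the state, and then \eqref{Eq:transfer} again:
\begin{align*}
\E\psi_Q^{\rm f}&\le2\E'\psi_Q^{\rm f}+2p\Lambda I_Q\\
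&\le2\Lambda\E'\psi_Q^{\rm c}+2p\Lambda I_Q+C\theta r^de^{-\ell}\\
&\le4\Lambda\E\psi_Q^{\rm c}+6p\Lambda I_Q+C\theta r^de^{-\ell}.
\end{align*}
Summing over $\mathcal U$, removing the conditioning and summing over the colors gives
\[
\sum_Q\E[\mathbf 1_{U_Q}\psi_Q^{\rm f}]\le4\Lambda\sum_Q\E\psi_Q^{\rm c}+Cp\Lambda B+C\theta e^{-\ell}.
\]
After summation over $t\in\cT$, each of the three terms is at most $C\Lambda B$. This follows from \eqref{Eq:total}, from $Lp\le1/2$, and from $Ne^{-\ell}\le1$, respectively. Together with \eqref{Eq:chiJ} this proves the lemma.
\end{proof}

\subsection{Information retained from the whole data set}

Several measurements in one neighborhood can locate $F$, and can thus reveal that one of them is fine. To exploit this, however, the estimator must remember the first of them until the second arrives. The next proof charges such events to this first measurement, which is covered by Lemma \ref{L:single}.

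\begin{lemma}\label{L:whole}
Let $T\le N$. Every estimator satisfies $K_T(\xi)\le8N\theta(12h)^d$. If $N\theta(12h)^d\le1$, then every $B$-bit estimator satisfies
\[
\int_\Xi K_T(\xi)\,d\xi\le C\ell^2h^d(1+Np)\Lambda B+CNe^{-\ell}.
\]
\end{lemma}

\begin{proof}
\emph{A data set that is independent of $G(\xi)$.} Split $\{1,\ldots,T\}$ into at most $1+4Np$ consecutive blocks of at most $L$ times. Fix an $r$-cell $Q$ and a point $\xi\in Q$. Call $t$ \emph{near} if $w_t\in\tilde Q$. Call it \emph{special} if $X_t$ is fine and $\|w_t-\xi\|\le6h$. Special times are near. Let $\mathcal R$ be the set of all near times in those blocks that contain a special time. Replace the measurements at the times in $\mathcal R$ by independent draws from $\nu$, and let $S_T'$ be the resulting state.

The set $\mathcal R$ is determined by the proposals and the types, which are independent of $(a,\Pi)$. The remaining fine measurements use only points of $\Pi$ farther than $3h$ from $\xi$. Hence $S_T'$ and $G(\xi)$ are independent given $a$. For fixed $a$, the triangle inequality and data processing give
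\[
H(P_{G(\xi),S_T},P_{G(\xi)}\otimes P_{S_T})\le2H(P_{G(\xi),S_T},P_{G(\xi),S_T'}).
\]
Let $\mathcal G$ be generated by $a$, $\Pi$, all proposals, and the types at near times. It determines $\mathcal R$. By convexity,
\begin{equation}\label{Eq:coupled}
K_T(\xi)\le4\,\E\,H^2(P_{S_T\mid\mathcal G},P_{S_T'\mid\mathcal G}).
\end{equation}
The two laws agree unless there is a special time, which has probability at most $N\theta(12h)^d$. This proves the first claim.

Assume now that $N\theta(12h)^d\le1$, which implies $Ne^{-\ell}\le1$. The number of special times, and the number of near times in any one block, are binomial with mean at most $1$. Such a variable $Z$ has $\E e^Z\le e^{e-1}<6$. Therefore
\begin{equation}\label{Eq:cutoff}
\Pp(|\mathcal R|>\ell^2)\le6(N+1)e^{-\ell}.
\end{equation}

\emph{Replacing one measurement at a time.} Given $\mathcal G$, the measurements are independent. We make the replacements one by one, taking the blocks from last to first, and the times within a block from first to last. Consider the replacement at a time $t$ whose block begins at $t_0+1$. Let $t'$ be the time just before the next near time of this block, or the end of the block if there is none.

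If $X_t$ is bulk, the replacement changes no law. Otherwise, note that the earlier blocks are still unchanged, so $S_{t_0}$ has its original conditional law. The earlier near times of the present block have been replaced, and there are no near times in $(t,t']$. Thus the measurements in $(t_0,t']$ other than $X_t$ follow \eqref{Eq:proposal} with the proposals $w^Q$. By convexity, and data processing after time $t'$, this replacement changes the law of the final state by at most $\E[J_{Q,t}^{(t_0,t']}\mid\mathcal G]$ in squared Hellinger distance.

When $|\mathcal R|\le\ell^2$, we add these changes using the triangle and Cauchy--Schwarz inequalities. With \eqref{Eq:coupled} and \eqref{Eq:cutoff}, and with $\mathcal B$ running over the blocks, we obtain
\[
K_T(\xi)\le4\ell^2\sum_{\mathcal B}\E\Big[\mathbf 1\{\mathcal B\text{ has a special time}\}\sum_{t\in\mathcal B}J_{Q,t}^{(t_0,t']}\Big]+CNe^{-\ell}.
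\]
Only the indicator depends on the position of $\xi$ in $Q$. Its integral over $Q$ is at most $(12h)^dY_{Q,\mathcal B}$, where $Y_{Q,\mathcal B}\doteq\sum_{u\in\mathcal B}\chi_{Q,u}$. Hence
\begin{equation}\label{Eq:integrated}
\int_\Xi K_T(\xi)\,d\xi\le C\ell^2h^d\sum_{\mathcal B}\sum_Q\sum_{t\in\mathcal B}\E\big[Y_{Q,\mathcal B}\,J_{Q,t}^{(t_0,t']}\big]+CNe^{-\ell}.
\end{equation}

\emph{Averaging over the next near time.} Fix a possible value $t_1$ of $t'$. Condition on $a$, $\Pi$, $S_{t_0}$, everything drawn at time $t$, and $w_u^Q$ for $u\in(t_0,t_1]$. This determines $J_{Q,t}^{(t_0,t_1]}$ and $\chi_{Q,t}$, and leaves the different times of the block independent. For each $u\ne t$ in the block, the conditional mean of $\chi_{Q,u}$ is at most
\[
\theta(15r)^d/(1-2\lambda)\le p\theta/q .
\]
If $t_1$ is the end of the block, we use that $Y_{Q,\mathcal B}$ has conditional mean at most $\chi_{Q,t}+\theta/q$. For any other $t_1$, the event $t'=t_1$ requires $t_1+1$ to be near, which has conditional probability at most $p$. Treating the term $u=t_1+1$ separately, the conditional mean of $Y_{Q,\mathcal B}\mathbf 1\{t'=t_1\}$ is at most
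\[
p(\chi_{Q,t}+Lp\theta/q)+p\theta/q\le p(\chi_{Q,t}+2\theta/q).
\]
We now apply Lemma \ref{L:single} to each interval $(t_0,t_1]$. One block contributes at most $(1+Lp)C\Lambda B\le C\Lambda B$ to the triple sum in \eqref{Eq:integrated}. Summing over the blocks completes the proof.
\end{proof}

\subsection{The lower bound}

The preceding lemmas combine into the main result.

\begin{theorem}\label{T:lower}
Fix $d\ge1$, $\alpha\ge1$, $0\le\beta\le\alpha$ and $0<\kappa\le3^{-d}16^{-\alpha}/8$, and let $c$ be small enough. Every $c$-accurate estimator, even with unlimited memory, has $N\ge c^{-(d/2+\alpha)}/C$. Every $c$-accurate $B$-bit estimator has
\[
B\ge\frac1{C\ln^{d+\alpha+2}(1/c)}\cdot\frac{\min\{N^{d/(d+\beta)},\,c^{-d}\}}{N^2c^{d+2\alpha}} .
\]
Both statements remain true if accuracy is required only for i.i.d.\ measurements with uniform regressors. For $\alpha=\beta=1$, one may further restrict to noise that is independent of the regressors and has a density between $3^{-d}/4$ and $1/2$ on $[-\varepsilon,\varepsilon]$.
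\end{theorem}

\begin{proof}
By Lemma \ref{L:admissible}, both mechanisms are mixtures of data sources of the stated kind. Their noise bounds differ by $h/2>2c$. The event $\hat\varepsilon>1+h/4$ is therefore more likely under $\Pp_0$ than under $\Pp_1$ by at least $1/3$. This remains true for some fixed value of the random seed. For that value, Pinsker's inequality and convexity give $\Delta\ge2/9$.

Take first $r=1/16$. Lemma \ref{L:chain} and the first claim of Lemma \ref{L:whole} give $\Delta\le CN^2h^{d+2\alpha}$. This proves the bound on $N$.

If $N\theta(12h)^d>1$, then $M\le(Nc^{d+\alpha})^{-2}\le C$, and the bound on $B$ follows from $B\ge1$. Otherwise $N^2e^{-\ell}\le h^{d+\alpha}$. Let $r$ be the smallest power of two with
\[
r\ge\max\{N^{-1/(d+\beta)},\,2\cdot16^d\ell h\}.
\]
By the bound on $N$, it satisfies \eqref{Eq:r} for small $c$. Since $Nqr^d\ge1/8$ and $\lambda\le2q$, we have $1+Np\le CNqr^d$. Lemmas \ref{L:chain} and \ref{L:whole} now give
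\begin{align*}
\tfrac29\le\Delta&\le CN\theta\cdot\ell^2h^d\cdot Nqr^d\cdot\ell^\alpha\frac\theta qB+CN^2e^{-\ell}\\
&\le C\ell^{\alpha+2}BN^2h^{d+2\alpha}r^d+Ch^{d+\alpha}.
\end{align*}
The last term is below $1/9$ for small $c$. Since $r^{-d}\ge\min\{N^{d/(d+\beta)},c^{-d}\}/(C\ell^d)$, the bound on $B$ follows.
\end{proof}

\subsection{Consequences for controller tuning}

Theorems \ref{T:upper} and \ref{T:lower} solve Problem \ref{P:prob} up to logarithmic factors in $B$ and a constant factor in the threshold for $N$. For $\alpha=\beta$ we have $M=(Nc^{d+\alpha})^{-(d+2\alpha)/(d+\alpha)}$ when $Nc^{d+\alpha}\le1$, and $M<1$ otherwise. With $B\ge C\ln(1/c)$ bits, the number of measurements needed for a margin $c$ is then, up to powers of $\ln(1/c)$,
\[
\tilde N=\max\Big\{c^{-(d/2+\alpha)},\ c^{-(d+\alpha)}\,B^{-\frac{d+\alpha}{d+2\alpha}}\Big\}.
\]
For example, with $d=2$ and $\alpha=\beta=1$ this is $\max\{c^{-2},c^{-3}B^{-3/4}\}$, while the sliding window needs order $\max\{c^{-2},c^{-4}/\overline N\}$ measurements.

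In general, the horizon $(Nc^{d+2\alpha})^{-1}$ found in Theorem \ref{T:window} equals $M$ times $\max\{N^{\beta/(d+\beta)},Nc^d\}$. This factor is $1$ when $\beta=0$ and $N\le c^{-d}$, a range that contains feasible sample sizes if $d>2\alpha$. In that range the memory of the window can be reduced by logarithmic factors at most.

The lower bound also applies in closed loop. Consider the plant with state $(\xi_t,y_t)$ given by
\[
\xi_{t+1}=e_t',\qquad y_{t+1}=u_t+f(\xi_t)+o_t,
\]
where the disturbances $e_t'$ are i.i.d.\ uniform on $\Xi$. Its disturbance bound is $\varepsilon$. The residual of its inverse, $u_t-(y_{t+1}-f(\xi_t))=-o_t$, has the same bound, which is the parameter $\delta$ of \cite{TFNM}. Let a controller read $\xi_t$, apply $u_t$, and then read $y_{t+1}$, keeping $B$ bits between readings. Since $y_{t+1}=u_t+z_t$, its new state is a function of its old state and $(\xi_t,z_t)$. It is therefore a $B$-bit estimator, whatever feedback law it uses. If it returns an inflated bound in $[\varepsilon,\varepsilon+2c]$ with probability $2/3$ for all such plants, then subtracting $c$ makes it $c$-accurate, and Theorem \ref{T:lower} applies.

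We have not determined the exact power of the logarithm, and the tuning \eqref{Eq:tuning} uses $\alpha$, $\beta$ and $\kappa$. The margins that \cite{TFNM} adds to the Lipschitz constants are not treated here.

\begin{thebibliography}{99}

\bibitem{TFNM}
M. Tanaskovic, L. Fagiano, C. Novara and M. Morari.
\newblock On-line direct data driven controller design approach with automatic update for some of the tuning parameters.
\newblock {\em arXiv:1506.05267}, 2015.

\bibitem{Li}
Y. Li, J. Yu, L. Conger, T. Kargin and A. Wierman.
\newblock Learning the uncertainty sets of linear control systems via set membership: a non-asymptotic analysis.
\newblock {\em International Conference on Machine Learning}, 2024.

\bibitem{FN}
L. Fagiano and C. Novara.
\newblock Identification of nonlinear controllers from data: theory and computation.
\newblock {\em arXiv:1309.1574}, 2013.

\bibitem{HVK}
P. Hall and I. Van Keilegom.
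\newblock Nonparametric ``regression'' when errors are positioned at end-points.
\newblock {\em Bernoulli}, 15, 2009.

\bibitem{HRC}
J. W. Huang, S. Roberts and J.-P. Calliess.
\newblock On the sample complexity of Lipschitz constant estimation.
\newblock {\em Transactions on Machine Learning Research}, 2023.

\bibitem{SGWH}
Y. Shen, C. Gao, D. Witten and F. Han.
\newblock Optimal estimation of variance in nonparametric regression with random design.
\newblock {\em Annals of Statistics}, 48, 2020.

\bibitem{AL}
P. M. Aronow and P. Lopatto.
\newblock Nearly-minimax variance estimation under rough random design.
\newblock {\em arXiv:2607.13170}, 2026.

\bibitem{DGKR}
I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao.
\newblock Communication and memory efficient testing of discrete distributions.
\newblock {\em Conference on Learning Theory}, 2019.

\bibitem{LL}
Q. Li and X. Lyu.
\newblock Multi-pass streaming lower bounds for uniformity testing.
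\newblock {\em arXiv:2511.03960}, 2025.

\bibitem{Meir}
U. Meir.
\newblock Comparison graphs: a unified method for uniformity testing.
\newblock {\em arXiv:2012.01882}, 2020.

\bibitem{Tsy}
A. B. Tsybakov.
\newblock Introduction to Nonparametric Estimation.
\newblock {\em Springer}, 2009.

\bibitem{CT}
T. M. Cover and J. A. Thomas.
\newblock Elements of Information Theory, second edition.
\newblock {\em Wiley}, 2006.

\bibitem{BJKS}
Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar.
\newblock An information statistics approach to data stream and communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 68, 2004.

\end{thebibliography}
\end{document}
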